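# Allocations That Queue Management Can Impose on a Fluid Model of TCP Reno

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the duality model of congestion control, TCP determines the utility function, and queue management has no influence on the equilibrium allocation. We ask what influence it has if it need not converge. We use the standard fluid model of Reno with constant round trip times, let each link mark all flows with a common time-varying probability, and determine which long-run shares can be approximated. With equal round trip times, on any network, they are exactly the shares proportional to the probability that a random set of links contains the route. These include proportional and max-min fairness. On a common route, the bias against long round trip times can be increased, up to its square, but never reduced, and the attainable utilities are described by positive real functions with positive real derivative. We also show that, of two Reno-like algorithms with the same strictly convex marginal utility, the slower never obtains more throughput.

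## I. Introduction

The duality model of Low [14] interprets TCP and active queue management (AQM) as a distributed solution of the utility maximization problem of [11]. The utility function is read off from the TCP algorithm alone. AQM only supplies the Lagrange multipliers, so for given round trip times all AQMs that satisfy complementary slackness produce the same Reno allocation.

This is a statement about equilibrium, and Reno with RED often oscillates instead [15]. A link could also vary its marking probability on purpose. Call an AQM *flow-blind* if, at each time, it marks all packets with the same probability. Which long-run allocations can flow-blind AQMs impose on Reno? Can they change its utility function, or remove its bias against distant sources?

We study these questions in a fluid model with constant round trip times and no feedback delay. In this model, the average utility of a source is minus the rate at which it receives marks, whatever the links do (Section II). We therefore consider both throughput and mark rate, each up to a factor common to all sources.

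For sources with equal round trip times we characterize both completely, on any network (Section III). It follows that AQM can impose a common utility function on all networks precisely when the associated demand function is completely monotone.

For two sources on one route with round trip times $D_1<D_2$, the attainable throughput ratios fill the interval from $D_2/D_1$ to $(D_2/D_1)^2$. A throughput law $D^{-\gamma}h^{-\delta}$, where $h$ is the hop count, is attainable if and only if $1\le\gamma\le2$ and $\gamma+2\delta\ge2$. We also characterize the mark rates of any number of sources on one route (Section IV). In Section V we treat other Reno-like algorithms, and show that our throughput results hold within a factor $\sqrt2$ for sources that halve their rates at random times under a given marking signal.

Earlier work that we know of on non-equilibrium throughput starts from a specified loss model. Lakshman and Madhow [13] obtain round trip time exponents between 1 and 2 for DropTail, by approximate analysis and simulation. Models driven by congestion events are analyzed in [3], [21], and a single source under stationary losses in [1]. Simulations in [5] indicate that slowly responsive algorithms lose throughput to TCP when conditions fluctuate, and [22] shows the role of convexity for equation-based rate control. Our bounds hold for every flow-blind marking signal that keeps rates bounded, and we show that they are tight. Several of our tools come from probability and spectral theory, and we credit them where they are used.

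## II. Reno under arbitrary marking

### *A. Model*

Let $L$ be a finite set of links. Source $s$ has a nonempty route $L_s\subseteq L$ of $h_s$ links, a constant round trip time $D_s$, a rate $x_s(t)>0$ and a window $w_s=D_sx_s$. Link $l$ marks with probability $p_l(t)$. We use the small-probability model of Reno [17], [14, Section III, Remark 1]:

$$\dot x_s=\frac1{D_s^2}-\beta q_s(t)x_s^2,\qquad q_s(t)=\sum_{l\in L_s}p_l(t).\tag{1}$$

The constant $\beta>0$, usually $1/2$ or $2/3$, only rescales the $p_l$. The utility function is $U_s(x_s)=-1/(\beta D_s^2x_s)$. The reciprocal rate $u_s=1/x_s$ satisfies

$$\dot u_s=\beta q_s-u_s^2/D_s^2.\tag{2}$$

We assume only that the signals $p_l$ are measurable, nonnegative and bounded, and that the sources under consideration have bounded rates. Rates are then also bounded away from zero.

If $x$ is one bounded solution of (1), a large multiple of $x$ is a supersolution for any other $D_s$, $\beta$ and initial value. Hence all solutions driven by the same $q_s$ are bounded. By (2), two solutions with the same parameters approach each other exponentially fast. We may therefore choose initial values freely.

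A bar denotes the limit of $T^{-1}\int_0^T$ along any sequence $T\to\infty$ for which the averages in question converge. The *throughput* of $s$ is $\bar x_s$, and its *mark rate* is $m_s=\overline{q_sx_s}$.

Let $c_l>0$ be the link capacities and $y_l=\sum_{s:\,l\in L_s}x_s$ the loads. For a finite set of sources, let $x^*$ maximize $\sum_sU_s(x_s)$ subject to $y\le c$, with multipliers $p^*$ and route sums $q^*$.

*Theorem 1:* For every source, $m_s=-\overline{U_s(x_s)}$. Moreover,

$$\sum_sm_s-\sum_sq_s^*x_s^*=\sum_sq_s^*\,\overline{\left(\frac{(x_s-x_s^*)^2}{x_s}\right)}+\sum_lp_l^*(c_l-\bar y_l).\tag{3}$$

Hence the equilibrium has the smallest total mark rate among all trajectories with $\bar y\le c$.

**Proof.** By (1), the bounded function $\log x_s$ has derivative $-\beta(U_s(x_s)+q_sx_s)$. This proves the first claim. Since $q_s^*=U_s'(x_s^*)$,

$$-U_s(x_s)-q_s^*x_s^*=q_s^*\frac{(x_s-x_s^*)^2}{x_s}+q_s^*(x_s^*-x_s).$$

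Average, sum over $s$, and use $p_l^*y_l^*=p_l^*c_l$. ■

Thus describing mark rates is the same as describing average utilities.

Call a nonnegative family $\phi=(\phi_s)$ an *attainable throughput profile* if, for every finite set of sources and every $\epsilon>0$, there are signals $p_l$ and a constant $C>0$ such that $|\bar x_s/C-\phi_s|<\epsilon$ on that set. Define *attainable mark profiles* likewise, with $m_s$ in place of $\bar x_s$. Both classes are closed under pointwise limits.

The constant $C$ reflects a symmetry of (1). Replacing $p(t)$ by $K^{-2}p(t/K)$ replaces $x(t)$ by $Kx(t/K)$. Any bounded signal can thus be turned into a small, slowly varying probability, which produces the same shares in a network of larger capacity. Table I lists the attainable profiles.

| Sources | Throughput | Mark rate |
|---|---|---|
| Equal round trip times | $\sum_{B\supseteq L_s}\psi_B$, with $\psi\ge0$ | $\sum_{A\cap L_s\neq\emptyset}\psi_A$, with $\psi\ge0$ |
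| Common route | Two sources: ratio in $[D_2/D_1,(D_2/D_1)^2]$ | $\Lambda(1/D_s)$, with $\Lambda,\Lambda'$ positive real |
| Power law $D_s^{-\gamma}h_s^{-\delta}$ | $1\le\gamma\le2$, $\ \gamma+2\delta\ge2$ | Not treated |

TABLE I. Attainable profiles in model (1). See Theorems 3, 6, 7 and 8.

### *B. Periodic schedules*

Drop the subscript $s$ and put $\lambda=1/D$. Then $w=\xi/\eta$, where

$$\dot\xi=\lambda\eta,\qquad\dot\eta=\lambda\beta q\,\xi,\qquad\text{and so}\qquad\frac d{dt}\log\eta=\beta qx.\tag{4}$$

These are the equations of a string with mass density $\beta q$ [10], with time in the role of position.

A *schedule* is a finite sequence of steps, repeated periodically. A step is either an interval on which the $p_l$ are constant, or a *burst*. In a burst, link $l$ delivers a mass $\mu_l=\beta\int p_l\,dt$ instantaneously. A source whose route carries total mass $\mu$ has $1/x$ increased by $\mu$ and $\eta$ multiplied by $1+\mu x$. An interval of length $\ell$ without marks and a burst of mass $\mu$ act on $(\xi,\eta)^T$ by

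$$N(\ell)=\begin{pmatrix}1&\lambda\ell\\0&1\end{pmatrix},\qquad P(\mu)=\begin{pmatrix}1&0\\\lambda\mu&1\end{pmatrix}.$$

Suppose the period $T_0$ is positive and the source receives some marks. Then the matrix of one period has positive entries. Its Perron eigenvector gives a periodic solution, and its Perron root $\rho$ gives

$$m=\frac{\log\rho}{\beta T_0}.\tag{5}$$

Replace each burst by a pulse of the same mass and width $\tau$. As $\tau\to0$, the step matrices and the Perron data converge, and the pulses contribute $O(\tau)$ to $\int x\,dt$. Hence the profiles produced by schedules are attainable. All our constructions use schedules.

**Example 1: Synchronized bursts**

Let all links issue one simultaneous burst per period and no other marks. The rate rises from $x_-$ to $x_+$, where $x_+-x_-=T_0/D_s^2$ and $1/x_--1/x_+=\beta\bar q_sT_0$. Therefore

$$\bar x_s=\frac{x_++x_-}2=\sqrt{\frac1{\beta\bar q_sD_s^2}+\frac{T_0^2}{4D_s^4}}.$$

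A short period recovers the duality model. With a long period the route no longer matters, and the round trip time matters quadratically. ■

Write $\chi_B(S)=1$ if $S\subseteq B$, and $\chi_B(S)=0$ otherwise.

*Lemma 2:* Every finite nonnegative combination of the profiles

$$\frac{\chi_B(L_s)}{D_s^2}\qquad\text{and}\qquad\frac{\chi_B(L_s)}{h_s}\log\cosh\frac{k\sqrt{h_s}}{D_s}\qquad(B\subseteq L,\ k>0)\tag{6}$$

is an attainable throughput profile.

**Proof.** Form a schedule from blocks. Each block is a burst of mass $\mu$ at every link, followed by an interval of some length $\ell$ with constant signals. After the burst, all rates are at most $1/\mu$.

Put $Q=\beta q_s$ on the interval. As $\mu\to\infty$, the rate there tends to $\tanh(t\sqrt Q/D_s)/(D_s\sqrt Q)$. The number of packets sent tends to

$$Q^{-1}\log\cosh(\ell\sqrt Q/D_s),$$

read as $\ell^2/(2D_s^2)$ when $Q=0$. This vanishes as $Q\to\infty$.

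Take $\beta p_l=Q_0$ on $B$, and let $p_l\to\infty$ off $B$. With $Q_0=0$ the block contributes the first profile, with coefficient $\ell^2/2$. With $Q_0>0$ and $\ell=k/\sqrt{Q_0}$ it contributes the second, with coefficient $1/Q_0$. Contributions of different blocks add. ■

## III. Sources with different routes

### *A. Attainable profiles*

*Theorem 3:* Suppose all sources have the same round trip time.

1. $\phi$ is an attainable throughput profile if and only if there are $\psi_B\ge0$, $B\subseteq L$, with
$$\phi_s=\sum_{B\supseteq L_s}\psi_B.\tag{7}$$
2. $\phi$ is an attainable mark profile if and only if there are $\psi_A\ge0$, $A\subseteq L$, with
$$\phi_s=\sum_{A\cap L_s\ne\emptyset}\psi_A.\tag{8}$$

**Proof.** Let $\mathcal C$ be the cone of functions on subsets of $L$ generated by the $\chi_B$. It is closed and contains the constant $\chi_L=1$. It is also closed under products, because $\chi_B\chi_{B'}=\chi_{B\cap B'}$.

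For every $S\subseteq L$, including the empty set, let $u_S$ solve (2) with signal $\sum_{l\in S}p_l$ and $u_S(0)=1$. These solutions are positive for all finite $t$. Put $v_S=u_L-u_S$. Then

$$\dot v_S=\beta\sum_lp_l\,\chi_{L\setminus\{l\}}(S)-\frac{2u_L}{D^2}v_S+\frac{v_S^2}{D^2},\qquad v_S(0)=0.$$

Equivalently,

$$v_S(t)=\int_0^t\exp\left(-\frac2{D^2}\int_\tau^tu_L\right)\left(\beta\sum_lp_l(\tau)\chi_{L\setminus\{l\}}(S)+\frac{v_S(\tau)^2}{D^2}\right)d\tau.\tag{9}$$

In particular $v_S\ge0$.

Iterate (9) starting from zero. The iterates increase and are bounded by $v$, so they converge to $v$ by uniqueness of the solution. The exponential factor does not depend on $S$. Hence every iterate lies in $\mathcal C$ at every time, and so does $v$. Since $0\le v_S<u_L$,

$$\frac1{u_S}=\sum_{n\ge0}\frac{v_S^n}{u_L^{n+1}},$$

which also lies in $\mathcal C$ as a function of $S$. Thus the rates have the form (7) at every time.

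Next, $u_S-u_\emptyset=v_\emptyset-v_S$ is a nonnegative combination of the functions $1-\chi_B(S)$. It therefore has the form (8), with $A=L\setminus B$. Also $u_\emptyset(t)\to0$, and $m_s=\overline{u_{L_s}}/(\beta D^2)$ by Theorem 1. The profiles (7) and (8) form closed convex cones, so taking averages and limits proves necessity in both parts.

Sufficiency in part 1 follows from Lemma 2.

For part 2, use one burst for each $A\subseteq L$, separated by unit intervals without marks. In the burst for $A$, each link of $A$ delivers mass $e^{n\psi_A}$ and every other link delivers mass 1. Every rate is at most 1 after a burst, and so lies in $[D^{-2},1+D^{-2}]$ before the next.

The burst for $A$ therefore adds $n\psi_A+O(1)$ to $\log\eta$ if $A$ meets $L_s$, and $O(1)$ otherwise. Divide by $n$ and let $n\to\infty$. ■

After normalization, (7) is the probability that a random set of open links contains the whole route. Arbitrary marking thus gives the links the same power over Reno as the ability to switch themselves on and off would give them over constant-rate sources.

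### *B. Utility functions that AQM can impose*

Suppose we want the sources to share the network as if they had a common utility function $V$. At link prices $\pi_l\ge0$, their rates would be $g(\sum_{l\in L_s}\pi_l)$, where $g=V'^{-1}$ is the demand function.

Recall that $g$ is *completely monotone* if $g(q)=\int_{[0,\infty)}e^{-kq}\sigma(dk)$ for a nonnegative measure $\sigma$. By Bernstein's theorem [20], a continuous function on $(0,\infty)$ has this property if and only if

$$\sum_{j=0}^n(-1)^j\binom nj g(a+j\epsilon)\ge0\qquad\text{for all }a,\epsilon>0,\ n\ge0.\tag{10}$$

*Theorem 4:* Let $g:(0,\infty)\to[0,\infty)$ be continuous, and let all round trip times be equal. The throughput profile $g(\sum_{l\in L_s}\pi_l)$ is attainable on every network, for all prices with positive route sums, if and only if $g$ is completely monotone.

**Proof.** Put each link $l$ in a random set $B$ independently with probability $e^{-k\pi_l}$. Then $\exp(-k\sum_{l\in L_s}\pi_l)$ is the expectation of $\chi_B(L_s)$, so it has the form (7). Integration against $\sigma$ preserves this form.

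Conversely, take links $0,\dots,n$ with prices $a,\epsilon,\dots,\epsilon$. Place a source on every route that contains link 0. For every $B$,

$$\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\chi_B(S\cup\{0\})$$

is 1 if $B=\{0\}$ and 0 otherwise. Hence (7) implies (10). ■

**Example 2: Fairness with equal round trip times**

The $\alpha$-fair allocations [18] have $g(q)=q^{-1/\alpha}$, which is completely monotone for every $\alpha>0$. In particular, Reno can be given the proportionally fair shares associated with Vegas.

Max-min fair shares are attainable too. If $r_l$ is the largest max-min fair rate on link $l$, then source $s$ has rate

$$\min_{l\in L_s}r_l=\int_0^\infty\chi_{\{l:\,r_l\ge k\}}(L_s)\,dk.$$

Not every profile that decreases along longer routes is attainable. On a line of three links, with sources named by their routes, (7) forces

$$\bar x_{12}+\bar x_{23}\le\bar x_2+\bar x_{123}.$$

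So an AQM that treats the one-hop and two-hop sources equally cannot penalize the three-hop source. ■

**Remarks:**

1. If the routes are all single links and all pairs of links, (7) is the correlation cone, which is linearly isomorphic to the cut cone [7]. Deciding attainability is therefore NP-hard [2].
2. Solutions of Riccati equations such as (2) are known to be Laplace exponents of squared Bessel functionals [19]. The necessity argument in Theorem 3 is an elementary counterpart of that fact.

## IV. Sources with different round trip times

### *A. Throughput*

The following comparison holds only on average. Immediately after marking increases, the faster source may have the smaller rate.

*Lemma 5:* Let $f$ be twice continuously differentiable on a compact interval $I$, with $f'<0<f''$. Let $\kappa_1\ge\kappa_2>0$ be continuous on $I$. Suppose $z_1,z_2$ remain in $I$ and satisfy

$$\dot z_i=\kappa_i(z_i)\,(f(z_i)-q(t))\tag{11}$$

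with the same signal $q$. Then there is $C_0>0$, depending only on $f$ and $I$, such that

$$\bar z_1-\bar z_2\ge C_0\,\overline{(z_1-z_2)^2}.$$

**Proof.** Let $g=f^{-1}$ on $f(I)=[r_-,r_+]$, so that $g''>0$. Put $r_i=f(z_i)$. Then $\dot r_i=k_i(r_i)(q-r_i)$, where $k_i=(|f'|\kappa_i)\circ g$ and $k_1\ge k_2>0$. For $a\in f(I)$ define

$$\theta_a(t)=\int_a^{r_2(t)}\frac{dr}{k_2(r)}-\int_a^{r_1(t)}\frac{dr}{k_1(r)}.$$

This is bounded uniformly in $a$ and $t$. The signal cancels from its derivative: $\dot\theta_a=r_1-r_2$.

Because $1/k_1\le1/k_2$, we have two implications:

- If $r_2>a$ and $r_1<r_2$, then $\theta_a>0$.
- If $r_2\le a$ and $r_1>r_2$, then $\theta_a<0$.

Together they give, for almost every $t$,

$$(r_1-r_2)\mathbf 1\{r_2>a\}\ \ge\ (r_1-r_2)\mathbf 1\{\theta_a>0\}=\frac d{dt}\max(\theta_a,0).$$

So the integral of the left side over $[0,T]$ is bounded below, uniformly in $a$ and $T$. The integral of $r_1-r_2$ is bounded as well. Since

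$$g'(r_2)=g'(r_-)+\int_{r_-}^{r_+}g''(a)\mathbf 1\{r_2>a\}\,da,$$

it follows that $\int_0^Tg'(r_2)(r_1-r_2)\,dt$ is bounded below. Now average the inequality

$$z_1-z_2\ge g'(r_2)(r_1-r_2)+\tfrac12(\min g'')(r_1-r_2)^2,$$

and use $|r_1-r_2|\ge(\min|f'|)\,|z_1-z_2|$. ■

*Theorem 6:* Let two sources have the same route and round trip times $D_1<D_2$. Then

$$\frac{D_2}{D_1}\le\frac{\bar x_1}{\bar x_2}\le\left(\frac{D_2}{D_1}\right)^2,\tag{12}$$

and every ratio in this interval is attainable. The first inequality is strict if $q$ is periodic and not almost everywhere constant.

**Proof.** The windows satisfy (11) with $f(w)=1/(\beta w^2)$ and $\kappa_i(w)=\beta w^2/D_i$. Lemma 5 gives $\bar w_1\ge\bar w_2$, which is the first inequality.

If $q$ is periodic and equality holds, the lemma shows that the two periodic windows coincide. Subtracting their equations gives $q=f(w_1)$ almost everywhere. Then $\dot w_1=0$, so $q$ is constant.

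The quantity $v_i=D_i^2x_i$ satisfies $\dot v_i=1-\beta qv_i^2/D_i^2$. If $v_1(0)=v_2(0)$, then $v_1\le v_2$ for all time. This gives the second inequality.

By Lemma 2, the ratio $\log\cosh(k/D_1)/\log\cosh(k/D_2)$ is attainable for every $k>0$. It is continuous in $k$, and tends to the two ends of (12) as $k\to\infty$ and $k\to0$. ■

The equilibrium is thus the most favorable case for the distant source. Every periodic oscillation of the marking probability lowers its share.

**Remarks:**

1. The first inequality also holds for the Reno-1 and Reno-2 models of [14], if the windows are bounded and stay at or above one packet. Their windows satisfy (11) with $f=1/(1+\beta w^2)$ and $f=1/(w+\beta w^2)$, respectively, and $\kappa_i=1/(D_if)$. For $\beta=1/2$ or $2/3$, both have $f''>0$ on $w\ge1$.
2. Theorem 6 is unchanged if each source sees $q$ after its own constant delay, since a time shift does not affect averages.

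### *B. Round trip time against hop count*

In equilibrium with equally congested links, throughput is proportional to $D^{-1}h^{-1/2}$. The next result shows that, among power laws, the bias against many hops can be reduced only by increasing the bias against long round trip times.

*Theorem 7:* Let $|L|\ge2$, and consider sources with all nonempty routes and all positive round trip times. The throughput profile $D_s^{-\gamma}h_s^{-\delta}$ is attainable if and only if

$$1\le\gamma\le2\qquad\text{and}\qquad\gamma+2\delta\ge2.$$

**Proof.** Theorem 6 shows that $1\le\gamma\le2$ is necessary.

Let sources 1 and 2 use only links 1 and 2, respectively, with round trip time $D/\sqrt2$. Let source 3 use both links, with round trip time $D$. By (2),

$$\frac d{dt}(u_1+u_2)=\beta(p_1+p_2)-\frac{2(u_1^2+u_2^2)}{D^2}\le\beta(p_1+p_2)-\frac{(u_1+u_2)^2}{D^2}.$$

Choose $u_3(0)=u_1(0)+u_2(0)$. Comparison gives $u_3\ge u_1+u_2$, and hence $x_3\le(x_1+x_2)/4$. For the power law this reads $2^{-\delta}\le2^{\gamma/2-1}$, which is the second condition.

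For sufficiency we may assume, by closure, that $1<\gamma<2$ and $\delta':=\delta-1+\gamma/2>0$. Integrate the second profile in (6) against $k^{-1-\gamma}dk$ over $(0,\infty)$. The integral converges at both ends and is a positive constant times

$$\chi_B(L_s)\,h_s^{\gamma/2-1}D_s^{-\gamma}.$$

The function $q^{-\delta'}$ is completely monotone. The proof of Theorem 4, with unit prices, gives $h_s^{-\delta'}=\sum_B\psi_B\chi_B(L_s)$ for some $\psi_B\ge0$. Summing with these weights expresses $D_s^{-\gamma}h_s^{-\delta}$ as a limit of the combinations in Lemma 2. ■

### *C. Mark rate and average utility*

A function is *positive real* if it is analytic with nonnegative real part on $\operatorname{Re}\lambda>0$, and real on the positive axis. Let $\mathcal K$ be the set of functions $\Lambda$ such that both $\Lambda$ and $\Lambda'$ are positive real.

*Theorem 8:* Suppose all sources have the same route. Then $\phi$ is an attainable mark profile if and only if $\phi_s=\Lambda(1/D_s)$ for some $\Lambda\in\mathcal K$.

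Equilibrium corresponds to $\Lambda(\lambda)=\lambda$. More generally, $\lambda^\theta$ belongs to $\mathcal K$ exactly when $0\le\theta\le1$.

By (4), the mark rate is a Lyapunov exponent. The description of such exponents by a pair of positivity conditions is due to Kotani [12] for Schrödinger operators. See [16] for the periodic theory and Hur and Remling [9] for Jacobi matrices. Theorem 8 is the form this principle takes for (1). We prove it directly, using ladder filters in the spirit of Darlington [6] and three standard facts.

F1: A positive real function has the Herglotz representation
$$a_0\lambda+\int_{[0,\infty)}\frac{2\lambda}{\lambda^2+k^2}\,\nu(dk),$$
where $a_0\ge0$, $\nu\ge0$ and $\int(1+k^2)^{-1}\nu(dk)<\infty$.

F2: The positive real functions bounded by a given constant at a given positive point form a compact set under locally uniform convergence.

F3 (Routh's algorithm [8, Chapter XV]): Let $E$ be a real polynomial of degree $2n$ with $E(0)=1$ and all zeros in $\operatorname{Re}\lambda<0$. Let $a$ and $b$ be its even and odd parts. Then $(a,b)$ is the first row of a product $N(\ell_1)P(\mu_1)\cdots N(\ell_n)P(\mu_n)$ with positive parameters.

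**Proof.** *Necessity.* Solve (4) for complex $\lambda$ with $\xi(0)=\eta(0)=1$, and put $E_T=(\xi(T)+\eta(T))/2$. With $\dagger$ denoting complex conjugation,

$$\frac d{dt}\operatorname{Re}(\xi\eta^\dagger)=(\operatorname{Re}\lambda)(|\eta|^2+\beta q|\xi|^2).$$

So $|E_T|^2\ge\operatorname{Re}(\xi(T)\eta(T)^\dagger)\ge1$ on the right half plane, and $\log E_T$ is positive real.

Divide $[0,T]$ into $n$ equal intervals. Replace each by an interval without marks followed by a burst of the same mass. This gives polynomials that converge locally uniformly to $E_T$. Neither $N$ nor $P$ decreases $\operatorname{Re}(\xi\eta^\dagger)$, so these polynomials have no zeros in the right half plane. Their logarithmic derivatives, which are sums of $(\lambda-\zeta)^{-1}$ over the zeros $\zeta$, are therefore positive real. In the limit, so is $E_T'/E_T$.

Thus $\log E_T\in\mathcal K$. For $\lambda=1/D_s$, (4) gives

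$$\log E_T=\beta\int_0^Tqx_s\,dt+\log\frac{1+w_s(T)}2,$$

and the last term is bounded. Divide by $\beta T$. By F2, the profile $m$ has the required form, and so does every limit of multiples of such profiles.

*Sufficiency.* Let $\Lambda\in\mathcal K$. We construct a schedule for one link of the route in three steps.

*Step 1: a polynomial.* By F1, $\Lambda(\lambda)=O(\lambda)$ as $\lambda\to+\infty$. Hence $\Lambda'$ has the representation F1 with $a_0=0$ and some measure $\nu$. Fix $\epsilon>0$ and $K\ge2\epsilon$. For $\operatorname{Re}\lambda\ge0$, let

$$G(\lambda)=\int_{[0,K]}\log\left|\frac{(\lambda+\epsilon)^2+k^2}{\epsilon^2+k^2}\right|\nu(dk).$$

The same integral over $[0,\infty)$ equals $\operatorname{Re}\Lambda(\lambda+\epsilon)-\Lambda(\epsilon)$. When $\lambda=i\omega$ and $|\omega|\le K<k$, the integrand is nonpositive, because

$$|(i\omega+\epsilon)^2+k^2|^2-(\epsilon^2+k^2)^2=\omega^2(\omega^2+2\epsilon^2-2k^2)\le0.$$

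Since $\operatorname{Re}\Lambda\ge0$, we get $G(i\omega)\ge-\Lambda(\epsilon)$ for $|\omega|\le K$.

For each integer $J$, choose $n=n(J)\ge1$ points $k_j\in[0,K]$, repetitions allowed. Choose them so that their counting measure, divided by $J$, converges weakly to the restriction of $\nu$ to $[0,K]$. Put

$$E(\lambda)=\prod_{j=1}^n\frac{(\lambda+\epsilon)^2+k_j^2}{\epsilon^2+k_j^2},\qquad\mu=e^{2J(\Lambda(\epsilon)+\epsilon)}.$$

Then $J^{-1}\log|E|\to G$ uniformly on compact subsets of $\operatorname{Re}\lambda\ge0$. For large $J$, therefore,

$$\mu|E(i\omega)|^2\ge1\qquad(|\omega|\le K).\tag{13}$$

Let $M$ be the product given by F3, with first row $(a,b)$.

*Step 2: a bound on $M_{21}$.* Write $E(i\omega)=|E(i\omega)|e^{i\vartheta(\omega)}$ with $\vartheta$ continuous and $\vartheta(0)=0$. Summing over the $2n$ zeros $\zeta=-\epsilon\pm ik_j$,

$$\vartheta'(\omega)=\sum_\zeta\frac\epsilon{|i\omega-\zeta|^2}.$$

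Let $H(\omega)=|E(i\omega)|^2\vartheta'(\omega)$ and $C_1=(\epsilon^2+4K^2)/\epsilon$. By (13),

$$H(\omega)\ge\frac{2n}{C_1\mu}\tag{14}$$

for $|\omega|\le K$. The function $H$ is a positive combination of products of factors $|i\omega-\zeta|^2$. Each factor increases as $\omega$ moves away from $[-K,K]$, so (14) holds for all real $\omega$.

The phase $\vartheta$ increases from $-n\pi$ to $n\pi$, and

$$a(i\omega)=|E(i\omega)|\cos\vartheta,\qquad b(i\omega)=i|E(i\omega)|\sin\vartheta.$$

Hence $a$ has $2n$ simple zeros $i\omega_j$, and differentiation gives $a'b=-H(\omega_j)$ at each. Since $\det M=1$, we have $M_{21}=-1/b$ there. So the residue of $M_{21}/a$ at $i\omega_j$ is $1/H(\omega_j)$.

The polynomial $M_{21}$ is odd and has degree less than $2n$. Partial fractions and (14) now give, for $\lambda>0$,

$$0\le\frac{M_{21}}a=\sum_j\frac1{H(\omega_j)(\lambda-i\omega_j)}\le\frac{C_1\mu}\lambda.\tag{15}$$

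*Step 3: the schedule.* Let $\tilde M$ be the product of the factors of $M$ in reverse order. Exchanging diagonal entries reverses matrix products and fixes $N$ and $P$. Hence $\tilde M$ is $M$ with its diagonal entries exchanged.

Use the schedule whose period matrix is $\tilde MP(\mu)M$. Its determinant is 1 and its trace is

$$2+2ab\left(\lambda\mu+\frac{2M_{21}}a\right).$$

Fix $\lambda>0$. We have $4ab=E(\lambda)^2-E(-\lambda)^2$, and

$$0\le\frac{E(-\lambda)}{E(\lambda)}\le\frac{(\lambda-\epsilon)^2+K^2}{(\lambda+\epsilon)^2+K^2}<1.$$

Also $\mu E(\lambda)^2\ge1$. By (15), the trace therefore lies between two positive multiples of $\mu E(\lambda)^2$, with constants independent of $J$. The Perron root $\rho$ lies between half the trace and the trace. Consequently

$$\frac{\log\rho}{2J}\to\Lambda(\epsilon)+\epsilon+G(\lambda).$$

By (5), the right side at $\lambda=1/D_s$ is an attainable mark profile. As $K\to\infty$ it tends to $\Lambda(\lambda+\epsilon)+\epsilon$. Finally, let $\epsilon\to0$. ■

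## V. Other source models

### *A. TCP-friendliness under varying marking*

A Reno-like algorithm [14] raises its rate by $\alpha_i(x)$ on each positive acknowledgment and lowers it by $\beta_i(x)$ on each mark. In continuous time this is (11), with

$$f=U'=\frac{\alpha_i}{\alpha_i+\beta_i},\qquad\kappa_i=x(\alpha_i+\beta_i).$$

Two algorithms with the same $f$ are friendly in equilibrium. The one with larger $\kappa_i$ increases faster when there are no marks.

*Theorem 9:* Let two algorithms have the same $f$, which satisfies the assumptions of Lemma 5 on a nondegenerate interval $I$. Let $\kappa_1,\kappa_2$ be positive and Lipschitz on $I$. Then $\bar x_1\ge\bar x_2$ for every common signal and every pair of trajectories in $I$ if and only if $\kappa_1\ge\kappa_2$ on $I$. In particular, the throughputs are always equal only if the algorithms coincide on $I$.

**Proof.** Sufficiency is Lemma 5.

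Suppose $\kappa_2>\kappa_1$ on a nondegenerate compact subinterval $I'$. Take a continuous nonconstant periodic signal with values in $f(I')$. Both equations leave $I'$ invariant, so both have periodic solutions in it. These solutions differ, by the argument in Theorem 6. Lemma 5 with the indices exchanged gives $\bar x_2>\bar x_1$. ■

**Example 3: Binomial algorithms**

Take a binomial algorithm [4] that has the utility function of Reno-1 and the same round trip time. If it increases its window by $\alpha w^{-k}$ per round trip, its gain $\kappa$ is $\alpha w^{-k}$ times that of Reno-1.

Suppose $\alpha\le1$ and $k\ge0$, and both windows stay bounded and at or above one packet. Then no common marking signal gives this algorithm more throughput than Reno-1. In the fluid model, this proves for all signals the ordering seen in the simulations of [5]. ■

### *B. Random halving*

Let $X(t)$ start from a positive constant, increase at rate $1/D^2$, and be halved at random times with intensity $q(t)X(t)$. We take $q$ to be deterministic, as is appropriate for one source among many.

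*Theorem 10:* Let $x$ be a bounded solution of (1) with $\beta=1$ and the same $q$ and $D$. Then

$$\bar x\le\overline{\mathbb EX}\le\sqrt2\,\bar x.$$

**Proof.** On a bounded time interval, $X$ is bounded and its number of jumps is dominated by a Poisson variable. So $X$ and $1/X$ have all moments. By Dynkin's formula and Jensen's inequality,

$$\frac d{dt}\mathbb EX\le\frac1{D^2}-\frac q2(\mathbb EX)^2,\qquad\frac d{dt}\mathbb EX^{-1}\le q-\frac{(\mathbb EX^{-1})^2}{D^2}.$$

Take $x(0)=X(0)$. Comparing the second inequality with (2) gives $x\le1/\mathbb EX^{-1}\le\mathbb EX$.

The first inequality gives $\mathbb EX\le2z$, where $z$ solves (1) with $\beta=1$, round trip time $\sqrt2D$ and $z(0)=X(0)/2$. By Theorem 6, $\bar z\le\bar x/\sqrt2$. ■

Both the throughput bounds and the throughput constructions of Sections III and IV therefore carry over to these sources, within a factor $\sqrt2$ per source.

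## VI. Conclusions

In the fluid model of Reno, the allocation is independent of AQM only under the assumption of equilibrium. With equal round trip times, flow-blind links can impose the shares of any utility function with completely monotone demand. They cannot reduce the bias against long round trip times on a common route. Nor can they mark fewer packets than in equilibrium while keeping average loads within capacity.

Our necessary conditions hold however the marking signals are generated. Our constructions are open-loop schedules, and those involving several links need a common clock. They use large oscillations, which cost extra marks by (3) and require either spare capacity or large buffers. With large buffers, round trip times would vary, and the model omits this effect. The constructions therefore show what is possible in the model and are not proposals for deployment.

We have not characterized general throughput profiles for three or more round trip times, or general profiles in which both routes and round trip times differ. It also remains to determine how much of this freedom survives when queues must be short and utilization high.
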